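# From the Debye Layer to Stable Membrane Boundary Conditions: an Order Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electroneutral models of cellular electrophysiology replace the Debye layer of the Poisson model by a boundary condition. Mori stabilized this condition with one relaxation variable per ion on each membrane face. We ask how accurate a stable linear condition with $n$ such variables can be. Its coefficients may depend on the Debye parameter $\beta$. We test it on exact solutions of the nonlinear Poisson model, in which two labelled forms of an ion are exchanged across a flat membrane at nonzero resting potential.

For a symmetric electrolyte without fixed charge, the least possible error in the fast diffusion layer is of exact order $\beta^{n+1}$. Yet an unstable condition with one variable and a negative relaxation time is accurate to all orders. For an arbitrary electrolyte, the best exponent lies between $n+1$ and $n+1+O(n/\log n)$. It equals $n+1$ if $n\le1$, or if the membrane charge is small enough depending on $n$. When the current varies along the membrane on the scale $\sqrt\beta$, no stable condition without tangential derivatives has error $o(\beta)$, whatever $n$ is. Letting the membrane variables diffuse restores the rate $\beta^{n+1}$.

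## 1 Introduction

The Poisson model describes cellular electrical activity by drift-diffusion equations coupled to the Poisson equation. Its solutions have a Debye layer of dimensionless width $\beta\ll1$ at each membrane. On the time scale of the membrane potential, this layer is bordered by an intermediate, or fast diffusion, layer of width $\sqrt\beta$. The electroneutral model of Mori [1] removes the Debye layer by a boundary condition with three features:

- It is imposed at the membrane itself.
- It uses finitely many variables at each membrane point, governed by ordinary differential equations.
- It is designed to have no spurious growing modes.

The last feature does not come from the asymptotics. The condition obtained by direct matching [2] is ill-posed, as shown in [1]; see also [3]. Mori repairs it by letting the charge fractions relax, and he likens this to the stabilization of a numerical scheme. He shows formally that the repaired model agrees with the Poisson model through order $\sqrt\beta$ in the intermediate layer. The conditions of Chu and Bazant [4] and of Song, Cao and Huang [5, 6] use the full nonlinear ion content of the Debye layer. They retain the first correction in the layer width. To our knowledge, no limit is known on how far such corrections can be carried without losing stability.

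Our first goal is to find this limit. We use an experiment in which the entire error, apart from exponentially small terms, is due to the boundary condition: the exchange of two labelled forms of one ion across a flat, charged membrane. For a symmetric electrolyte without fixed charge, Theorem 1 shows that the best stable linear condition with $n$ variables has error of exact order $\beta^{n+1}$. For every other electrolyte the exponent is at least $n+1$ and exceeds it by at most $O(n/\log n)$. With one variable, the best error is of order $\beta^2$ for every electrolyte. Two small changes to Mori's model attain it (Corollary 6).

Our second goal concerns currents that vary along the membrane on the scale $\sqrt\beta$. Mori derives a surface drift-diffusion term for this regime and asks what effect it would have on his model. Theorem 7 shows that it makes the linearized model ill-posed again. It also shows that some tangential term is needed to obtain an error $o(\beta)$, and it supplies stable conditions of every order for our experiment.

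The obstruction in Theorem 1 comes from the exponential tail of the Debye layer. It differs from the instability found in [1], which occurs only for ions that the layer repels. The tail produces a pole in a certain transfer function, and a condition that is too accurate must turn this pole into a growing mode.

Several ingredients are borrowed. Two physically identical species are used in the second appendix of [1]. Poles caused by exponential tails are the redundant poles of scattering theory [7, 8], and the series by which we locate them is classical there. Diffusion in the Debye layer of a symmetric electrolyte was solved exactly by Chan [9]. The form of our result is modelled on Dahlquist's first barrier for multistep methods [10]. For absorbing boundary conditions, in contrast, suitable Padé approximations of full order are well posed [11].

Our lower bounds restrict any model of the class considered, since such a model must in particular describe this experiment. Our upper bounds concern this experiment only.

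## 2 Poisson Model

Let the membrane be the plane $x=0$. In the dimensionless variables of [1], with $\tau$ measured on the membrane potential time scale, the equations for $x\ne0$ are

$$\partial_\tau C_i=\beta\nabla\cdot D_i(\nabla C_i+z_iC_i\nabla\Phi),\qquad -\beta^2\Delta\Phi=\rho_0+\sum_i z_iC_i .$$

On both faces of the membrane,

$$\beta\,\partial_x\Phi=\theta^*\big(\Phi(0^+)-\Phi(0^-)\big),\qquad -D_i(\partial_xC_i+z_iC_i\partial_x\Phi)=J_i .$$

Here $D_i>0$, $z_i\ne0$, and $\theta^*>0$ is the intrinsic capacitance. The fixed charge $\rho_0$ is constant on each side. As in the asymptotic analysis of [1], the transmembrane fluxes $J_i$ are prescribed.

### 2.1 Rest State

Let $J_i=0$. Prescribe positive electroneutral concentrations at $x=\pm\infty$ and a resting potential $V=\Phi(+\infty)-\Phi(-\infty)$. **We assume $V\ne0$ throughout.** Write $c_i$ for the concentrations at $+\infty$, and set

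$$\Gamma^2=\sum_i z_i^2c_i,\qquad y=\frac{\Gamma x}{2\beta}.$$

For $x>0$, the rest state is $\Phi=\Phi(+\infty)+\psi(y)$, $C_i=c_ie^{-z_i\psi}$. One integration of the Poisson equation gives

$$\psi'=-2\psi\,h(\psi),\qquad h(\psi)=\Big(\frac{2}{\Gamma^2\psi^2}\sum_i c_i\big(e^{-z_i\psi}-1+z_i\psi\big)\Big)^{1/2}. \tag{1}$$

The function $h$ is positive and real analytic, and $h(0)=1$. The map $\psi\mapsto\psi h(\psi)$ is an increasing bijection of $\mathbb R$.

Let $\zeta=\psi(0)$ and $\sigma=\beta\partial_x\Phi(0^\pm)$. Mark the corresponding quantities on $x<0$ with a minus sign. The membrane condition becomes

$$\sigma=-\Gamma\zeta h(\zeta)=\Gamma_-\zeta_-h_-(\zeta_-),\qquad V=\sigma/\theta^*-\zeta+\zeta_- .$$

Each of $\sigma/\theta^*$, $-\zeta$ and $\zeta_-$ increases with $\sigma$ and vanishes at $\sigma=0$. These equations therefore determine $\zeta$ uniquely and independently of $\beta$. Moreover $\zeta\ne0$ and $|\sigma|\le\theta^*|V|$. In particular, $\zeta\to0$ as $\theta^*V\to0$.

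### 2.2 Exchange of Labels

Choose a species, with parameters $z,D,c$, and put

$$m(y)=e^{-z\psi(y)},\qquad \delta^2=\frac{4\beta}{D\Gamma^2}.$$

Split this species into two labelled forms, initially in equal proportions. Drive them across the membrane with the opposite fluxes $\pm(2c/\Gamma)g(\tau)$, where $g\in C_c^\infty((0,\infty))$.

The sum of the two concentrations stays at rest, and so do $\Phi$ and all other species. On $x>0$ the two concentrations are $c\,m(y)(\tfrac12\pm u)$, where

$$\delta^2m\,u_\tau=(mu_y)_y,\qquad -mu_y\big|_{y=0}=\delta^2g,\qquad u\big|_{\tau=0}=0. \tag{2}$$

A problem of the same form holds on $x<0$. Together they give an exact solution of the nonlinear Poisson model. Lemma 2(b) below gives $u=O(\delta)$ during the pulse, and the maximum principle preserves this bound afterwards. The concentrations are thus positive for small $\beta$.

## 3 Electroneutral Models with Membrane Variables

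In an electroneutral model, the two concentrations are $c(\tfrac12\pm v)$, where $\delta^2v_\tau=v_{yy}$ for $y>0$. Write $\mathcal D=\delta^2\partial_\tau$. Consider first the following conditions at $y=0$:

$$-v_y+\kappa\,\mathcal D\lambda=\delta^2g,\qquad \Theta\,\mathcal D\lambda=v-\lambda+\mu\,\delta^2g. \tag{3}$$

In Mori's model, write the charge fractions of the two forms as $z^2c(\tfrac12\pm\lambda)/\Gamma^2$. The model then reduces exactly to (3), with

$$\kappa=\frac{z\theta V}{2\Gamma},\qquad \Theta=\frac{D\Gamma^2}{4},\qquad \mu=0,$$

where $\theta$ is the effective capacitance. The condition of [2] has $\Theta=\mu=0$. So does the flux condition of [5], with $\kappa=\int_0^\infty(m-1)\,dy$.

We now allow more variables. A **closure of degree $n$** is a condition

$$-P(\mathcal D)v_y+Q(\mathcal D)v=M(\mathcal D)\,\delta^2g\qquad\text{at }y=0, \tag{4}$$

where $P,Q,M$ are real polynomials of degree at most $n$ and $(P,Q)\ne(0,0)$. Its characteristic polynomial is

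$$q(p)=pP(p^2)+Q(p^2).$$

The pair $(q,M)$ determines the closure, and $q$ can be any nonzero real polynomial of degree at most $2n+1$.

Every system

$$\mathcal D\boldsymbol\lambda=\mathsf A\boldsymbol\lambda+\mathbf a_1v+\mathbf a_2\delta^2g,\qquad -v_y=\mathbf a_3\cdot\boldsymbol\lambda+d_1v+d_2\delta^2g,\qquad \boldsymbol\lambda\in\mathbb R^n, \tag{5}$$

gives such a closure, with $P(s)=\det(s-\mathsf A)$. Conversely, (4) can be written as (5) when $\deg P=n$.

This form also covers the linearization of nonlinear models. Suppose a model treats the two labels alike and has $n$ variables per species on each face. Let these be driven by the concentrations at that face, the currents, and shared quantities such as the membrane potential. Then (5) is the part of its linearization at rest that is odd under exchange of the labels.

For $\operatorname{Re}s>0$, the function $e^{s\tau-\delta\sqrt s\,y}$ solves the homogeneous problem exactly when $q(\delta\sqrt s)=0$. Let

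$$\Sigma=\{p\ne0:\ |\arg p|<\pi/4\}.$$

A closure has **growth rate at most $\gamma\ge0$** if $q(\delta\sqrt s)\ne0$ for $\operatorname{Re}s>\gamma$. It is **stable** if this holds with $\gamma=0$, that is, if $q$ has no zero in $\Sigma$. It is **strictly stable** if $q$ has no zero in $\overline\Sigma\setminus\{0\}$. The solution that starts from rest has Laplace transform

$$\hat v=\delta^2\hat g(s)\,\frac{M(p^2)}{q(p)}\,e^{-py},\qquad p=\delta\sqrt s. \tag{6}$$

For (3), we have

$$q=p(1+\kappa p+\Theta p^2),\qquad M(s)=1+(\Theta-\kappa\mu)s. \tag{7}$$

By the quadratic formula, (3) is stable exactly when

$$\Theta\ge0\quad\text{if }\kappa\ge0,\qquad\qquad \Theta\ge\kappa^2/2\quad\text{if }\kappa<0. \tag{8}$$

We measure the error at a single point $x=\xi\sqrt{D\beta}$ of the intermediate layer, that is, at $y=\xi/\delta$:

$$\mathcal E=\int_0^T|v-u|(\xi/\delta,\tau)\,d\tau .$$

At this point $m-1$ is exponentially small. Up to such terms, $c\,\mathcal E$ is the error in the concentration of either form.

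**Theorem 1.** *Fix a rest state with $V\ne0$, a species, and numbers $\xi,T>0$ and $\gamma\ge0$. Fix a pulse $g$ that does not vanish identically on $(0,T)$. Let $\mathcal E_n(\beta)$ be the infimum of $\mathcal E$ over all closures of degree $n$ with growth rate at most $\gamma$. For every $n\ge0$ there is a constant $C$ such that, for small $\beta$,*

$$C^{-1}\beta^{\,n+1+k_n}\le\mathcal E_n(\beta)\le C\beta^{\,n+1},\qquad 0\le k_n\le\frac{C_0\,n}{\log(n+2)} .$$

*The constant $C_0$ depends only on the rest state and the species. One has $k_n=0$ in each of the following cases:*

1. *All $|z_i|$ are equal, and $\rho_0=0$ on $x>0$.*
2. *$n\le1$.*
3. *$\theta^*|V|\le\varepsilon_n$, where $\varepsilon_n>0$ depends only on $n$ and the electrolyte on $x>0$.*

*The upper bound is attained by a strictly stable system (5) whose coefficients do not depend on $\beta,g,\xi$ or $T$.*

Case 1 includes every mixture of Na$^+$, K$^+$ and Cl$^-$ without fixed charge. In the lower bound, the closure may be tuned to $\beta$, to the pulse and to the point of observation.

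## 4 Inner Layer

After a Laplace transform, (2) becomes

$$(mf')'=p^2mf. \tag{9}$$

We state the properties of this equation here and prove them in the Appendix.

**Lemma 2.** *Equation (9) has a solution $f(y,p)$, meromorphic in $p\in\mathbb C$, with $f\sim e^{-py}$ as $y\to\infty$. Set*

$$F(p)=-m(0)f'(0,p),\qquad U(y,p)=f(y,p)/F(p).$$

*(a) Near zero, $F=p+F_2p^2+F_3p^3+\cdots$. The coefficients are real, $F_2=\int_0^\infty(m-1)\,dy\ne0$, and $F_3\ne0$. The number $\Theta_*=F_3-F_4/F_2$ satisfies $\Theta_*<0$ if $F_2>0$, and $\Theta_*<F_2^2/2$ if $F_2<0$.*

*(b) For $p\in\overline\Sigma\setminus\{0\}$, we have $F(p)\ne0$ and $\sup_y|pU(y,p)|\le C$. Let $S_K$ be the Taylor polynomial of degree $K-1$ of $p/F(p)$, where $K\ge1$. For all these $p$ and all $y$ larger than a fixed constant,*

$$|pU(y,p)-e^{-py}S_K(p)|\le C_K\big(|p|^K+e^{-2y}\big). \tag{10}$$

*(c) The poles of $F$ are simple and lie among $-1,-2,\dots$. The residue at $-1$ is nonzero. On the circles $|p|=r$ with $r=\frac52,\frac72,\dots$, we have $|F|\le e^{Cr\log r}$.*

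*(d) As $\zeta\to0$ with the electrolyte fixed, uniformly for $|p|\le\frac12$,*

$$F(p)=p-\frac{z\zeta}{2}\,\frac{p^2}{1+p}+O(\zeta^2).$$

*(e) In case 1 of Theorem 1,*

$$F(p)=\frac{p(1+tp)}{1+p},\qquad t=e^{-z\zeta/2}\ne1 .$$

The solution of (2) is therefore

$$\hat u=\delta^2\hat g(s)\,U(y,p),\qquad p=\delta\sqrt s. \tag{11}$$

Comparing (11) with (6), we see that a closure is accurate when $q(p)/M(p^2)$ approximates $F(p)$ near zero.

## 5 Stability and Order

Define the **order** of a pair $(q,M)$ as the order of vanishing at $p=0$ of

$$H(p)=M(p^2)F(p)-q(p).$$

The order is at least $2n+2$ exactly when $q$ is the Taylor polynomial of degree $2n+1$ of $M(p^2)F(p)$. Since $M$ has $n+1$ coefficients, a nonzero $M$ can cancel $n$ further terms. Without stability, order at least $3n+2$ is thus always available.

To see why stability interferes, suppose that $q/M(p^2)$ equals $F$. The pole of $F$ at $-1$ forces $M(1)=0$. But $F$ is regular at $+1$, so $q(1)=0$, and this is a growing mode. The next proposition extends this argument to finite orders.

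**Proposition 3.** *A stable closure of degree $n$ has order at most $2n+2+2C_0n/\log(n+2)$. In cases 1–3 of Theorem 1, its order is at most $2n+2$.*

*Proof.* Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial. Each root $p_j$ of $q$ lies outside $\Sigma$, so

$$|1-p_j|^2\ge1-\sqrt2\,|p_j|+|p_j|^2\ge\tfrac19(1+|p_j|)^2 .$$

Factoring $q$, we obtain

$$\|q\|\le3^{2n+1}|q(1)|. \tag{12}$$

Assume that the order is at least $2n+3$. Then $q$ is the Taylor polynomial described above, so $M\ne0$. Write $M(s)=\sum_jM_js^j$. The coefficient of $p^{2n+2}$ in $H$ gives

$$\sum_{j=0}^nM_jF_{2n+2-2j}=0. \tag{13}$$

We first derive a contradiction in each of the three cases.

*Case 1.* By Lemma 2(e),

$$(1+p)H=M(p^2)\,p(1+tp)-(1+p)q(p).$$

This polynomial has degree at most $2n+2$, so it vanishes identically. Setting $p=-1$ gives $M(1)=0$. Setting $p=1$ then gives $q(1)=0$, contrary to stability.

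*Case 2.* If $n=0$, equation (13) contradicts $F_2\ne0$. If $n=1$, it forces $M_0\ne0$, and we may take $M_0=1$. Then $M_1=-F_4/F_2$ and

$$q=p(1+F_2p+\Theta_*p^2).$$

By Lemma 2(a) and (8), this closure is unstable.

*Case 3.* Normalize $\|M\|=1$. In this paragraph, constants depend only on $n$ and the electrolyte. Lemma 2(d) and Cauchy's estimates give $F_{2j}=-z\zeta/2+O(\zeta^2)$ for $1\le j\le n+1$. Since $\zeta\ne0$, equation (13) gives $M(1)=O(\zeta)$. Also $\|q-pM(p^2)\|=O(\zeta)$. Hence $\|q\|=1+O(\zeta)$ and $q(1)=O(\zeta)$. This contradicts (12) when $\zeta$ is small, and therefore when $\theta^*|V|$ is small.

*The general bound.* By case 2 we may assume $n\ge2$. Constants are now independent of $n$. Normalize $\|q\|=1$, and let $\nu\ge2n+3$ be any integer not exceeding the order.

Since $H/F=O(p^{2n+1})$, the polynomial $M(p^2)$ is the Taylor polynomial of degree $2n$ of $(q/p)(p/F)$. The function $p/F$ is holomorphic near zero, so $\|M\|\le C^n$.

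Let $r\ge\frac52$ be a half-integer. By Lemma 2(c), the function

$$G(p)=p^{-\nu}H(p)\prod_{1\le l<r}(p+l)$$

is holomorphic on $|p|\le r$. Estimating it on the circle and applying the maximum principle gives

$$|G(\pm1)|\le\epsilon:=C^ne^{Cr\log r}\,r^{2n+1-\nu}.$$

On the other hand,

$$|G(-1)|\ge|M(1)|\,\big|\operatorname{Res}_{-1}F\big|,\qquad |G(1)|\ge|M(1)F(1)-q(1)| .$$

The residue is nonzero, so $|q(1)|\le C\epsilon$. By (12), $3^{-2n-1}\le C\epsilon$. Taking logarithms,

$$\nu\le2n+1+\frac{Cn}{\log r}+Cr .$$

The choice $r=\lceil\sqrt n\,\rceil+\frac12$ completes the proof. ∎

Order $2n+2$ is compatible with stability, provided the membrane variables relax slowly enough.

**Proposition 4.** *Let $M(s)=(1+\Theta s)^n$, and let $q$ be the Taylor polynomial of degree $2n+1$ of $M(p^2)F(p)$. For large $\Theta$, this closure is strictly stable and can be written as (5). Its order is at least $2n+2$, and $q'(0)=1$.*

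*Proof.* The last sentence holds by construction. Put $\epsilon=\Theta^{-1/2}$. Then $q(\epsilon p)/\epsilon$ is the Taylor polynomial of degree $2n+1$ of $(1+p^2)^nF(\epsilon p)/\epsilon$. As $\epsilon\to0$, it converges to $p(1+p^2)^n$.

For small $\epsilon$ it therefore has degree $2n+1$, so $\deg P=n$. One of its roots is exactly $0$, and the other $2n$ tend to $\pm i$. Since $\overline\Sigma$ is invariant under dilations, $q$ has no nonzero root in it. ∎

## 6 Error in the Intermediate Layer

### 6.1 From Order to Error

We must now pass from Taylor coefficients to solutions. The lower bound needs care, because the closure may change with $\beta$ and we observe only a finite time interval.

**Proposition 5.** *Let $\nu\ge2$ be an integer, and fix the data of Theorem 1.*

*(a) Along a sequence $\beta\to0$, take closures of degree $n$ with growth rate at most $\gamma$. Suppose their pairs $(q,M)$ converge coefficientwise to a pair of order at most $\nu$. Then $\liminf\delta^{-\nu}\mathcal E>0$.*

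*(b) Take a fixed strictly stable closure of order at least $\nu$, with $q'(0)\ne0$. Then for small $\delta$ and all $\tau\ge0$,*

$$|v-u|(\xi/\delta,\tau)\le C\delta^\nu e^{\tau/2}.$$

*Proof.* Let $E(\tau)=(v-u)(\xi/\delta,\tau)$. By (6) and (11),

$$\hat E=\delta\,\frac{\hat g(s)}{\sqrt s}\left(\frac{pM(p^2)}{q(p)}\,e^{-\xi\sqrt s}-pU(\xi/\delta,p)\right). \tag{14}$$

The function $\hat g$ decays faster than any power of $|s|$ in $\operatorname{Re}s\ge0$.

*(b)* Near zero, $pM/q-p/F=pH/(qF)=O(p^{\nu-1})$. By strict stability, it follows that

$$\left|\frac{pM(p^2)}{q(p)}-S_{\nu-1}(p)\right|\le C|p|^{\nu-1}(1+|p|)^{2n+1}\qquad\text{on }\overline\Sigma .$$

Insert this and (10), with $K=\nu-1$, into (14). On the line $\operatorname{Re}s=\frac12$ we obtain $|\hat E|\le C\delta^\nu|s|^{-2}$. Inverting the transform proves (b).

*(a)* All constants below are uniform along the sequence. Let $\partial^{j/2}$ be the operator with Laplace multiplier $s^{j/2}$, and define $u_0$ by

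$$\hat u_0=\hat g(s)\,e^{-\xi\sqrt s}/\sqrt s .$$

Write $q=\sum_i q_ip^i$ and $pH/F=\sum_j\alpha_jp^j$. Then $\alpha_0=-q_0$. The polynomial $pM(p^2)-qS_{\nu+1}$ has the coefficients $\alpha_0,\dots,\alpha_\nu$ through degree $\nu$, and its other coefficients are bounded.

Multiply (14) by $q(p)$, use (10) with $K=\nu+1$, and invert on $\operatorname{Re}s=\gamma+1$. Uniformly on $[0,T]$, we obtain

$$\sum_{i=0}^{2n+1}q_i\delta^i\,\partial^{i/2}E=\sum_{j=0}^{\nu}\alpha_j\delta^{j+1}\,\partial^{j/2}u_0+O(\delta^{\nu+2}). \tag{15}$$

We claim that the functions $\partial^{j/2}u_0$ are linearly independent on $(0,T)$. They are the convolutions of $g$ with the kernels

$$(-\partial_\xi)^j\big[(\pi\tau)^{-1/2}e^{-\xi^2/4\tau}\big].$$

A nontrivial combination of these kernels has a nonzero Laplace transform and is real analytic for $\tau>0$. Its support therefore begins at $0$. Titchmarsh's theorem [12] states that, for nonzero locally integrable functions on $[0,\infty)$, the infimum of the support of a convolution is the sum of the two infima. The support of $g$ begins before $T$, so the claim follows.

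We can thus choose test functions $\eta_0,\dots,\eta_\nu\in C_c^\infty((0,T))$ biorthogonal to $u_0,\partial^{1/2}u_0,\dots,\partial^{\nu/2}u_0$. Each $\partial^{i/2}E$ is an ordinary derivative of $E$ or of $(\pi\tau)^{-1/2}*E$. Integration by parts gives $|\int\eta_j\,\partial^{i/2}E\,d\tau|\le C\mathcal E$. Testing (15) with $\eta_j$, we find

$$|\alpha_j|\,\delta^{j+1}\le C(|q_0|+\delta)\,\mathcal E+C\delta^{\nu+2},\qquad 0\le j\le\nu. \tag{16}$$

Suppose that $\mathcal E=o(\delta^\nu)$ along a subsequence. Since $\alpha_0=-q_0$, the case $j=0$ of (16) gives $q_0=o(\delta)$. The right side of (16) is then $o(\delta^{\nu+1})$, so $\alpha_j\to0$ for every $j\le\nu$. The limiting pair therefore has order greater than $\nu$, a contradiction. ∎

*Proof of Theorem 1.* Since $\delta^2$ is proportional to $\beta$, the upper bound follows from Propositions 4 and 5(b).

Let $\nu_n$ be the largest order of a stable closure of degree $n$, and put $k_n=\nu_n/2-n-1$. Propositions 3 and 4 give the stated properties of $k_n$.

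If the lower bound failed, there would be a sequence $\beta\to0$ and admissible closures with $\mathcal E=o(\delta^{\nu_n})$. Normalize them by $\|q\|+\|M\|=1$, and pass to a subsequence with limit $(q^\infty,M^\infty)$.

The polynomials $q$ have no zeros in the sets $\{p\in\Sigma:\operatorname{Re}p^2>\gamma\delta^2\}$, and these sets exhaust $\Sigma$. By Hurwitz's theorem, either $q^\infty$ has no zero in $\Sigma$, or $q^\infty\equiv0$. In the first case the limit is a stable closure, and its order is at most $\nu_n$. In the second case $M^\infty\ne0$, and the order is at most $2n+1<\nu_n$. Both cases contradict Proposition 5(a). ∎

### 6.2 One Membrane Variable

We can now determine how far the model of [1] can be improved without adding variables.

**Corollary 6.** *Fix the data of Theorem 1. In (3), let $\kappa,\Theta,\mu$ be independent of $\beta$. Assume $\Theta\ge0$, and $\Theta>\kappa^2/2$ if $\kappa<0$. Then, as $\beta\to0$,*

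$$\mathcal E\asymp\begin{cases}\beta, & \kappa\ne F_2,\\ \beta^{3/2}, & \kappa=F_2,\ \mu\ne F_3/F_2,\\ \beta^2, & \kappa=F_2,\ \mu=F_3/F_2 .\end{cases}$$

*Proof.* The closure is strictly stable. By (7),

$$H=(F_2-\kappa)p^2+(F_3-\kappa\mu)p^3+O(p^4).$$

Its order is at most $4$ by Proposition 3. Both parts of Proposition 5 apply, with $\nu=2,3,4$ respectively. ∎

Mori's value of $\kappa$ is the linearized Poisson–Boltzmann approximation of $F_2$. Replacing it by $F_2$ gives an error of order $\beta^{3/2}$. Since $F_3\ne0$, no choice of the relaxation time in Corollary 6 does better while $\mu=0$. The last half order requires that the transmembrane flux enter the relaxation equation.

In case 1 of Theorem 1, the optimal coefficients are $\kappa=t-1$ and $\mu=-1$. Suppose we combine them with the negative relaxation parameter $\Theta=-t$. Then (7) becomes

$$q=p(1-p)(1+tp),\qquad M(p^2)=1-p^2,$$

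so $M/q=1/F$ identically. By (10) and (14), the solution that starts from rest has error $O(\beta^K)$ for every $K$. But the homogeneous problem has the solution

$$\exp\Big(\frac{D\Gamma^2}{4\beta}\,\tau-\frac{\Gamma x}{2\beta}\Big),$$

whether the layer attracts the ion or repels it. Thus the bound on the growth rate cannot be dropped from Theorem 1.

## 7 Variation Along the Membrane

Let $X\in\mathbb R^2$ be the position along the membrane, in units of $\sqrt{D\beta}$. Replace $g(\tau)$ by $g(\tau)\cos kX_1$. This is the regime $l_m\sim\sqrt\beta$ of [1]. The construction of Section 2.2 remains exact, with $\partial_\tau-\Delta_X$ in place of $\partial_\tau$.

We now write $u$ and $v$ for the amplitudes of $\cos kX_1$. Formula (11) holds with $p=\delta\sqrt{s+k^2}$. We measure the error by

$$\mathcal E^{(k)}=\int_0^\infty e^{-\tau}|v-u|(\xi/\delta,\tau)\,d\tau .$$

A closure (4) can be used in two ways. We call it **pointwise** if $\mathcal D=\delta^2\partial_\tau$, as in [1]. We call it **diffusing** if $\mathcal D=\delta^2(\partial_\tau-\Delta_X)$.

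A third possibility is raised in the conclusion of [1]. It keeps the relaxation equation and adds the surface drift-diffusion term derived in Section 6 there. Linearized at rest, the part of this model that is odd in the labels is

$$-v_y+\kappa\delta^2(\lambda_\tau-\Delta_Xv)=\delta^2g,\qquad \Theta\delta^2\lambda_\tau=v-\lambda. \tag{17}$$

Since $V\ne0$, each species has $\kappa<0$ on one of the two faces.

**Theorem 7.** *Fix a rest state with $V\ne0$, a species, $\xi>0$, and a pulse $g\ge0$ with $g\not\equiv0$.*

*(a) There is a constant $C$ with the following property for small $\beta$. Every pointwise closure, of any degree, that has no growing modes at $k=0,\sqrt3,\sqrt8$ satisfies $\mathcal E^{(k)}\ge\beta/C$ at one of these wave numbers.*

*(b) The diffusing version of the closure in Proposition 4 has no growing modes at any $k$. For each fixed $k$, it satisfies $\mathcal E^{(k)}=O(\beta^{n+1})$.*

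*(c) Let $\kappa<0$, $\Theta>0$ and $\beta>0$. Then the homogeneous problem with boundary condition (17) has modes with arbitrarily large growth rates.*

*Proof.* *(a)* Evaluate all transforms at $s=1$ and $y=\xi/\delta$. Put $\omega=\sqrt{1+k^2}$, which takes the values $1,2,3$. Since $\hat g(1)>0$, Lemma 2 gives $\hat u\asymp\delta$ and

$$\frac{\delta^2\hat g(1)e^{-\xi\omega}}{\hat u}=\delta\omega+F_2\delta^2\omega^2+O(\delta^3).$$

Suppose that all three errors are $o(\delta^2)$ along a sequence of closures with $\beta\to0$. Since $|\hat v-\hat u|\le\mathcal E^{(k)}$, we have $\hat v=\hat u\,(1+o(\delta))$. In particular $\hat v\ne0$, so $M(\delta^2)\ne0$. The boundary condition now gives

$$\frac{\delta\omega P(\delta^2)+Q(\delta^2)}{M(\delta^2)}=\frac{\delta^2\hat g(1)e^{-\xi\omega}}{\hat v}=\delta\omega+F_2\delta^2\omega^2+o(\delta^2).$$

The left side is affine in $\omega$. Taking the second difference gives $0=2F_2\delta^2+o(\delta^2)$, contrary to $F_2\ne0$.

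*(b)* Formula (6) holds with $p=\delta\sqrt{s+k^2}$. This value lies in $\Sigma$ whenever $\operatorname{Re}s>0$, so there are no growing modes. The proof of Proposition 5(b) applies with $\sqrt{s+k^2}$ in place of $\sqrt s$.

*(c)* Put $S=\delta^2s$ and $K=\delta k$. There is a mode with growth rate $s>0$ if

$$\sqrt{S+K^2}+\frac{\kappa S}{1+\Theta S}+\kappa K^2=0 .$$

Let $K>1/|\kappa|$, and put $S_0=\kappa^2K^4-K^2>0$. At $S=S_0$ the first and last terms cancel, so the left side is negative. It tends to $+\infty$ as $S\to\infty$. There is therefore a root $S>S_0$, and $S_0\to\infty$ as $k\to\infty$. ∎

Part (a) is sharp. The condition $-v_y=\delta^2g$, which ignores the Debye layer, already has error $O(\beta)$ by part (b) with $n=0$.

## 8 Conclusion

On label exchange across a flat, charged membrane, one relaxation variable can give an error of order $\beta^2$, and no stable linear condition with one variable can do better. In a symmetric electrolyte without fixed charge, each further variable gains exactly one power of $\beta$. In a general electrolyte this remains true up to a relative correction $O(1/\log n)$ in the exponent. For currents that vary on the scale $\sqrt\beta$, additional pointwise variables do not improve the order, whereas diffusing ones do.

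Two questions remain open. We have not determined $k_n$ outside the three cases of Theorem 1. We have also not extended the closures of Proposition 4 to a changing membrane potential. In that setting the electroneutral bulk equations have errors of their own, which would have to be corrected as well.

## Appendix

We prove Lemma 2. Put $b=-m'/m=z\psi'$. By (1), $b$ never vanishes. Equation (9) reads

$$f''-bf'=p^2f .$$

**Construction of $f$.** Define the real analytic function

$$\chi(\psi)=\psi\exp\int_0^\psi\Big(\frac1{h(\phi)}-1\Big)\frac{d\phi}{\phi}=\psi+O(\psi^2).$$

It satisfies $\chi'=\chi/(\psi h)$. By (1),

$$\chi(\psi(y))=w:=ae^{-2y},\qquad a=\chi(\zeta)\ne0 .$$

Inverting $\chi$ near zero, we find a constant $B$ such that

$$b=\sum_{l\ge1}b_lw^l\quad\text{for }|w|<1/B,\qquad b_1=-2z,\qquad |b_l|\le B^l .$$

The numbers $B$ and $b_l$ do not depend on $\zeta$. In particular, $b=O(e^{-2y})$.

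Seek $f=e^{-py}\sum_{l\ge0}A_l(p)w^l$ with $A_0=1$. The equation gives

$$4l(l+p)A_l=-\sum_{j<l}b_{l-j}(p+2j)A_j,\qquad\text{so}\qquad A_1=\frac{zp}{2(1+p)}. \tag{18}$$

By induction, $A_l$ is rational, with at most simple poles at $-1,\dots,-l$.

Let $|p|=r\in\{\frac12,\frac32,\dots\}$. Then $|l+p|\ge\frac12$, so $|p+2j|\le4l(r+1)|l+p|$ for $j<l$. Induction in (18) gives

$$|A_l|\le\big(B(r+2)\big)^l .$$

The series and its $y$-derivatives thus converge uniformly on the circle when $|w|\le1/(2B(r+2))$. This holds for $y\ge y_r$, where $0\le y_r\le C\log(r+2)$.

After multiplication by $\prod_{1\le l<r}(p+l)$, every term is holomorphic in the disc $|p|\le r$. The maximum principle gives convergence there as well. We extend $f$ to all $y\ge0$ by solving the differential equation. The result is meromorphic in $p$, with at most simple poles at the negative integers. Taking $r=\frac12$, we also obtain

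$$f=e^{-py}\big(1+O(e^{-2y})\big)\qquad\text{for }|p|\le\tfrac12,\ y\ge y_{1/2}. \tag{19}$$

**Proof of (a).** Let $p>0$, and let $\varphi$ solve (9) with $\varphi(0)=1$ and $\varphi'(0)=0$. Iterating $\varphi'=p^2m^{-1}\int_0^ym\varphi$ gives

$$\varphi'=\sum_{j\ge1}p^{2j}\varphi_j,\qquad \varphi_1=\frac1m\int_0^ym,\qquad \varphi_j>0\ \text{ for }y>0 .$$

The function $W=e^{-py}(\varphi'+p\varphi)$ satisfies $W'=e^{-py}b\varphi'$. Hence $|W'|\le|b|W$, and $W$ is bounded. The Wronskian $m(f\varphi'-f'\varphi)$ is constant. It equals $F(p)$ at $y=0$ and tends to $W(\infty)$. Therefore

$$F(p)=p+\int_0^\infty e^{-py}\,b\,\varphi'\,dy .$$

At $p=\frac12$ we have $\varphi'=O(e^{y/2})$. Since $b=O(e^{-2y})$, we may expand under the integral for $p\le\frac12$:

$$F_2=\int b\varphi_1,\qquad F_3=-\int y\,b\varphi_1,\qquad F_4=\int b\Big(\frac{y^2}{2}\varphi_1+\varphi_2\Big).$$

As $b$ has one sign, $F_2$ and $F_3$ are nonzero. Using $b/m=(1/m-1)'$ and integrating by parts gives $F_2=\int(m-1)$.

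If $b>0$, then $F_2>0$, $F_3<0$ and $F_4>0$, so $\Theta_*<0$. If $b<0$, put $L=-F_2=\int|b|\varphi_1$. Since $y-y^2/(2L)\le L/2$,

$$\Theta_*=\int|b|\varphi_1\Big(y-\frac{y^2}{2L}\Big)-\frac1L\int|b|\varphi_2<\frac{L^2}{2}.$$

**Proof of (b).** Let $p\in\overline\Sigma\setminus\{0\}$. Put $I_1=\int m|f'|^2$ and $I_0=\int m|f|^2$. Integration by parts gives

$$F(p)\,\overline{f(0,p)}=I_1+p^2I_0 .$$

Since $\operatorname{Re}p^2\ge0$ and $m$ is bounded away from zero,

$$|I_1+p^2I_0|\ge\sqrt2\,|p|\sqrt{I_0I_1}\ge C^{-1}|p|\sup_y|f|^2 .$$

Thus $F(p)\ne0$ and $|pU|\le C$. For $|p|$ below a small fixed number, (10) follows from (19) and Taylor's theorem. For larger $|p|$, both terms on its left side are bounded by $C_K|p|^K$.

**Proof of (c).** The residue of $f$ at $p=-1$ solves (9) with $p^2=1$. By (18), it equals $-\frac{za}{2}e^{-y}(1+O(e^{-2y}))$ for large $y$. Two exponentially decaying solutions have zero Wronskian, so this residue is $-\frac{za}{2}f(y,1)$. By (b),

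$$\operatorname{Res}_{-1}F=-\frac{za}{2}\,F(1)\ne0 .$$

On $|p|=r\ge\frac52$, the series gives $r|f|+|f'|\le Cre^{ry_r}$ at $y=y_r$. By Gronwall's inequality, this quantity grows by at most the factor $e^{(r+\sup|b|)y_r}$ on the way to $y=0$. Hence $|F|\le e^{Cr\log r}$.

**Proof of (d).** For small $\zeta$, we have $a=\zeta+O(\zeta^2)$, and the series converges at $y=0$ for $|p|\le\frac12$. Thus

$$F=(1-z\zeta)\big(p+(p+2)A_1\zeta\big)+O(\zeta^2).$$

Substituting $A_1$ from (18) gives the claim.

**Proof of (e).** Here (1) becomes $z\psi'=-4\sinh(z\psi/2)$. The function $Y=e^{-z\psi/2}$ satisfies $Y'=1-Y^2$, and $m=Y^2$. For $p>0$, set

$$f=e^{-py}\,\frac{1+p/Y}{1+p}.$$

Differentiation gives

$$-mf'=e^{-py}\,\frac{p(1+pY)}{1+p},\qquad (mf')'=p^2mf .$$

This is the decaying solution with $f\sim e^{-py}$. Setting $y=0$ gives the formula for $p>0$, and analytic continuation gives it for all $p$. ∎
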